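\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\PS}{P_{\mathcal{S}}}
\newcommand{\CS}{C_{\mathcal{S}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{The Price of Choosing Sensors Blindly\\ for Kalman Filtering of Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the steady-state Kalman filter of a stable linear time-invariant system whose $n_s$ sensors are drawn once, at random, and without knowledge of the system. Guarantees that approximate the information matrix need at least as many sensors as states. We prove guarantees that do not depend on the state dimension. Suppose that some $r$ sensors, designed for the system and possibly noiseless, reduce the mean-squared error from its open-loop value by a factor $\gamma$, to $D$. Then $n_s\geq 15$ standard Gaussian sensors with noise variance $\sigma^2$ have expected error at most $1100\,(D+\sigma^2)\,\gamma^{4r/n_s}$. Once $n_s\geq c_\epsilon r\log(e\gamma)$, their expected error is at most $(1+\epsilon)D+c_\epsilon\sigma^2r\log(e\gamma)/n_s$. We show that no blind policy improves the exponent $r/n_s$ by more than a constant factor. For isotropic sensors with bounded kurtosis, the second guarantee holds with one more factor $\log(e\gamma)$ in the sample size. We also bound the error covariance in the semi-definite sense. The main proof turns the causal prediction of an unused sensor into a corona problem with random data.
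\end{abstract}

\section{Introduction}

Choosing a few sensors from which to estimate the state of a large dynamical system is a basic design problem. For the steady-state Kalman filter it is also a hard one. The usual metrics are not submodular, and no polynomial-time algorithm approximates the optimal mean-squared error (MSE) within a constant factor unless $\mathrm{P}=\mathrm{NP}$ \cite{ye}. Guarantees for greedy selection therefore depend on the conditioning of the instance \cite{chamon}. A recent survey is \cite{survey}.

Random selection avoids the combinatorial search. Calle and Bopardikar \cite{cb21,cb23} draw $n_s$ sensors independently, keep them for all time, and bound the error covariance in the semi-definite sense through the Ahlswede--Winter inequality \cite{aw}. For a state of dimension $m$ and failure probability $\delta$, the bounds of \cite{cb23} require $n_s>4\rho\log(2m/\delta)$, where $\rho\geq m$ if the mean information matrix has full rank. The underlying concentration inequality (CI) has since been sharpened \cite{cb24} and extended to matroid constraints \cite{ercan}, and Kadison--Singer rounding, which avoids the logarithm, now runs in polynomial time \cite{jss}. All of these methods approximate an $m\times m$ information matrix, so they need $n_s\geq m$. With that many sensors a single snapshot determines the state. The regime $n_s\ll m$, in which the filter must rely on the dynamics, is not covered.

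Without dynamics this regime is well understood. By the analysis of the randomized singular value decomposition \cite[Sec.~10]{hmt}, $n_s\geq r+2$ noiseless Gaussian measurements of a Gaussian vector have an expected MSE within a factor $1+r/(n_s-r-1)$ of that of the best $r$ measurements, in any dimension. One can try to use this fact at each frequency of a stationary process, but the resulting estimator looks into the future. Making it causal requires a matrix spectral factorization, which couples all frequencies and depends nonlinearly on the sensors. Earlier work on dynamical systems concerns sparse initial states \cite{wakin}, measurement matrices that change at each time \cite{vakili,berberidis}, and the qualitative fact that tall systems generically have no zeros \cite{deistler}. We know of no published dimension-free comparison between fixed random sensors and optimal sensors for the Kalman filter.

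This paper gives that comparison. We call a sampling policy \emph{blind} if it does not depend on the system. The filter itself still uses the system model.

\textit{Contributions:} We make three contributions, all for stable systems and in coordinates in which the sampling distribution is isotropic.

First, we bound the expected error covariance by that of a filter that sees the whole state in colored noise (Theorem~\ref{thm:loewner}). The sample size is governed by the peak information density of that filter, the measurement noise, and the kurtosis of the sensors, and not by $m$.

Second, we compare blind sensors with the best $r$ designed sensors. Let the latter reduce the MSE by a factor $\gamma$. Apart from a term due to measurement noise, Gaussian sensors lose a factor of at most $1100\,\gamma^{4r/n_s}$ (Theorem~\ref{thm:ratio}), and $O_\epsilon(r\log(e\gamma))$ of them lose a factor of at most $1+\epsilon$ (Theorem~\ref{thm:oracle}). For any distribution of bounded kurtosis, $O_\epsilon(r\log^2(e\gamma))$ sensors suffice. No stability margin, horizon, or condition number enters, except through $\gamma$.

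Third, we show that every blind policy loses a factor of $\gamma^{r/(4n_s)}/300$ on some system (Theorem~\ref{thm:lower}). Thus the logarithm, which is absent from the static problem, is necessary, and the Gaussian sample size has the optimal order.

For Gaussian sensors, we also extend the MSE bounds to unstable systems, at the cost of a number of extra sensors proportional to the number of unstable modes.

The main new step is to express the causal prediction of one sensor from the others as a division problem for analytic functions. Rotation invariance and a determinant identity then control the data of that problem at each point of the unit disc. The $L^2$ method for such division problems is classical \cite{skoda,treilwick}; we prove the version that we need.

\textit{Paper Organization:} Section~\ref{sec:problem} gives the model and the problems, and Section~\ref{sec:main} states the results. Section~\ref{sec:example} analyzes the example behind the lower bound. Section~\ref{sec:conclusion} concludes. The upper bounds are proved in the Appendix.

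\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation}

We write $\preceq$ for the semi-definite order, $X^*$ for the conjugate transpose, $\|X\|$ for the operator norm, and $|X|$ for the Euclidean or Frobenius norm. Logarithms are natural. Let $\mathbb{D}$ and $\mathbb{T}$ be the open unit disc and the unit circle. An integral with no stated domain is the average over $\mathbb{T}$, and $\|f\|_2^2:=\int|f|^2$. The Hardy spaces of $\mathbb{D}$, with scalar, vector, or matrix values, are $H^2$ and $H^\infty$. The variable $z$ represents the unit delay, so $H^2$ is the space of causal filters.

\subsection{System Model}

As in \cite{cb23}, a selection $\mathcal{S}$ of $n_s$ sensors observes the system
\begin{equation}
\label{eq:model}
\begin{aligned}
x_{(t+1)}&=A\,x_{(t)}+w_{(t)},\\
y_{(t)}&=\CS\,x_{(t)}+v_{(t)},
\end{aligned}
\end{equation}
where $x_{(t)}\in\mathbb{R}^m$ and $\CS\in\mathbb{R}^{n_s\times m}$. The noises $w_{(t)}\sim\mathcal{N}(0,Q)$ and $v_{(t)}\sim\mathcal{N}(0,\sigma^2I)$ are white and independent, with $Q\succ0$ and $\sigma>0$. A common variance $\sigma^2$ can always be arranged by rescaling the outputs. Except in Section~\ref{sec:unstable}, we assume the following.

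\begin{assumption}
\label{as:stable}
Every eigenvalue of $A$ lies in $\mathbb{D}$.
\end{assumption}

In steady state, $x_{(t)}$ then has the spectral density
\[
\Phi(z):=(I-zA)^{-1}Q\,(I-zA)^{-*}\succ0,\quad z\in\mathbb{T}.
\]

\subsection{Kalman Filter}

Let $\PS$ be the steady-state filtered error covariance. For an output matrix $C$ and a row $a\in H^2$, the least error in estimating the signal $a(z)x$ causally is
\begin{equation}
\label{eq:errC}
\Err_C(a):=\inf_{K\in H^2}\int (a-KC)\Phi(a-KC)^*+\sigma^2|K|^2 .
\end{equation}
This is a squared distance to a subspace, and hence a Hermitian quadratic form in $a$. Adding rows to $C$ cannot increase it. The steady-state Kalman filter is the causal Wiener filter \cite{am}, and complex coefficients do not help to estimate a real signal. Hence $a\PS a^T=\Err_{\CS}(a)$ for every constant real row $a$.

\begin{definition}
A \emph{noise spectrum} is a continuous function $\nu:\mathbb{T}\to(0,\infty)$ with $\nu(\bar z)=\nu(z)$. Let $U_\nu$ be the steady-state filtered error covariance when every coordinate of $x_{(t)}$ is observed in independent stationary Gaussian noise with spectral density $\nu$.
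\end{definition}

In the same way, $aU_\nu a^T=\Err_\nu(a)$, where
\begin{equation}
\label{eq:errnu}
\Err_\nu(a):=\inf_{K\in H^2}\int (a-K)\Phi(a-K)^*+\nu|K|^2 .
\end{equation}
Note that $U_\nu\succ0$. For a matrix argument, $\Err_C$ and $\Err_\nu$ denote the sum over its rows.

\subsection{Sampling Policy}

Except in Theorem~\ref{thm:lower}, the rows of $\CS$ are independent copies of a random row $c^T$. They are drawn once, independently of the noises. The symbol $\E$ denotes the average over this draw.

\begin{assumption}
\label{as:iso}
The distribution is isotropic, $\E[cc^T]=I$, and its \emph{kurtosis} $\beta:=\max_{|a|=1}\E[(a^Tc)^4]$, over $a\in\mathbb{R}^m$, is finite.
\end{assumption}

The selection is \emph{Gaussian} if $c\sim\mathcal{N}(0,I)$, in which case $\beta=3$. If the entries of $c$ are independent and are uniform on a symmetric interval, or are random signs, then $\beta\leq3$.

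\begin{remark}
Sampling with replacement from a finite pool, as in \cite{cb23}, is a special case. If $\E[cc^T]\succ0$, a change of coordinates gives isotropy. Semi-definite bounds transfer directly to the original coordinates, and $\tr\PS$ becomes $\tr(\E[cc^T]\PS)$, the error in estimating the signal at a random candidate. The condition $cc^T\preceq\rho\,\E[cc^T]$ of \cite{cb23} implies $\beta\leq\rho$. For sensors that each read one coordinate, $\beta\geq m$, and our results do not reach $n_s\ll m$. This is unavoidable, since a blind choice of few coordinates can miss the only one that matters.
\end{remark}

\subsection{Benchmark}

Let $t_r(z)$ be the sum of the eigenvalues of $\Phi(z)$ other than the $r$ largest, and let $\tau_r:=\int t_r$. Thus $\tau_0$ is the MSE with no sensors, and $\tau_r$ is the error of Brillinger's dynamic principal components \cite[Ch.~9]{brillinger}. With $r$ sensors, the transfer function from $x$ to its estimate has rank at most $r$ at every frequency. By the Eckart--Young theorem, their MSE is at least $\tau_r$. This remains true if they are noiseless and the estimator is noncausal.

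\begin{definition}
\label{def:bench}
A \emph{benchmark} is a pair $(r,D)$, where $r\geq1$ is an integer, $D>0$, and $\tau_r\leq D\leq\tau_0$. Its \emph{gain} is $\gamma:=\tau_0/D\geq1$.
\end{definition}

In particular, $D$ may be the MSE of any $r$ time-invariant sensors designed with full knowledge of the system.

\subsection{Problem Statement}

\begin{problem}
\label{pr:1}
Bound $\PS$ in the semi-definite sense when there are fewer sensors than states.
\end{problem}

\begin{problem}
\label{pr:2}
Determine how many randomly drawn sensors match the MSE of $r$ designed sensors.
\end{problem}

\begin{problem}
\label{pr:3}
Determine whether another blind policy can do substantially better.
\end{problem}

These are treated in Sections~\ref{sec:sd}, \ref{sec:compare}, and \ref{sec:limits}, resp.

\section{Main Results}
\label{sec:main}

Assumptions~\ref{as:stable} and \ref{as:iso} are in force unless stated otherwise. We have not optimized the constants. Let $c_0:=3400$.

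\subsection{Semi-Definite Bounds}
\label{sec:sd}

First, we show that a few random sensors can stand in for a noisy observation of the entire state.

\begin{theorem}
\label{thm:loewner}
Let $\nu$ be a noise spectrum with minimum $\nu_{\min}$, and let $\ell\geq1$ satisfy
\begin{equation}
\label{eq:ell}
\log\det\big(I+\Phi(z)/\nu(z)\big)\leq\ell,\quad\forall z\in\mathbb{T}.
\end{equation}
Define $\Gamma:=\max_{\mathbb{T}}t_0/(\ell\nu)$. Then $\E[\PS]\preceq U_\nu$ if either
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item the selection is Gaussian and $n_s\geq c_0(\ell+\sigma^2/\nu_{\min})$, or
\item $n_s\geq c_0\big(\beta\ell\log(2+\Gamma)+\sigma^2/\nu_{\min}\big)$.
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:ell} is twice the mutual information per unit of bandwidth between the state and its noisy observation. For constant $\nu$, the matrix $U_\nu$ solves the Riccati equation with information matrix $I/\nu$, so it has the form of the bounds in \cite{cb23}. A colored $\nu$ accounts for the part of the state that the sensors cannot resolve, which acts as additional noise.

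Theorem~\ref{thm:loewner} yields a CI in which the dimension enters only through a logarithm.

\begin{corollary}
\label{cor:ci}
Let $n_0$ be a sample size for which Theorem~\ref{thm:loewner} applies, and let $\delta\in(0,1)$. If $n_s\geq n_0\lceil16\log(m/\delta)\rceil$, then
\[
\mathbb{P}[\,\PS\preceq4\,U_\nu\,]\geq1-\delta .
\]
\end{corollary}

\begin{proof}
Form $L:=\lceil16\log(m/\delta)\rceil$ disjoint groups of $n_0$ sensors. Let their filters have estimates $\hat x_i$ and error covariances $P_i$, and put $Y_i:=(P_i+U_\nu)^{-1}$. Then $0\preceq Y_i\preceq U_\nu^{-1}$, and $\E[Y_i]\succeq U_\nu^{-1}/2$ since inversion is operator convex. Apply the matrix Chernoff bound \cite{tropp} to the matrices $U_\nu^{1/2}Y_iU_\nu^{1/2}$. With probability at least $1-me^{-L/16}$, it gives $Y:=L^{-1}\sum_iY_i\succeq U_\nu^{-1}/4$.

Now use covariance intersection \cite{julier}. By convexity, the error covariance of the causal estimate $Y^{-1}L^{-1}\sum_iY_i\hat x_i$ is at most $Y^{-1}(L^{-1}\sum_iY_iP_iY_i)Y^{-1}\preceq Y^{-1}$. Hence $\PS\preceq Y^{-1}$.
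\end{proof}

\subsection{Comparison with Designed Sensors}
\label{sec:compare}

Next, we state the central result.

\begin{theorem}
\label{thm:ratio}
For every benchmark $(r,D)$ with gain $\gamma$, a Gaussian selection of $n_s\geq15$ sensors satisfies
\[
\E[\tr\PS]\leq1100\,(D+\sigma^2)\,\gamma^{4r/n_s}.
\]
\end{theorem}

The last factor is bounded once $n_s$ is of order $r\log\gamma$. At the same order, the leading constant can be brought arbitrarily close to one.

\begin{theorem}
\label{thm:oracle}
There is an absolute constant $c_1$ with the following property. Let $\epsilon\in(0,1]$ and $c_\epsilon:=c_1\epsilon^{-13}$, and let $(r,D)$ be a benchmark with gain $\gamma$. Then
\begin{equation}
\label{eq:oracle}
\E[\tr\PS]\leq(1+\epsilon)\,D+c_\epsilon\,\sigma^2\,\frac{r\log(e\gamma)}{n_s}
\end{equation}
if either
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item the selection is Gaussian and $n_s\geq c_\epsilon\,r\log(e\gamma)$, or
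\item $n_s\geq c_\epsilon\,\beta\,r\log^2(e\gamma)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The policy uses neither $r$ nor $D$, so both theorems hold for all benchmarks at once. Their proofs use only that $\Phi$ is a continuous, positive definite spectral density. They therefore also cover stationary Gaussian signals that have such a density but no finite-dimensional realization.
\end{remark}

\begin{remark}
A noise term is necessary. Let $A=0$, and let $Q$ have $r$ very large eigenvalues while the rest are negligible. By Jensen's inequality, $\E[\PS]\succeq(Q^{-1}+n_s\sigma^{-2}I)^{-1}$, which has trace close to $\sigma^2r/n_s$. Note also that $\E[|c|^2]=m$. For sensors scaled to unit mean-square norm, $\sigma^2$ is therefore $m$ times the physical noise variance. Theorems~\ref{thm:ratio} and \ref{thm:oracle} say that blind sensors are nearly optimal in number. They do not say that blind sensors are nearly optimal in power.
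\end{remark}

\subsection{Limits of Blind Selection}
\label{sec:limits}

Next, we give a converse. It allows dependent sensors and arbitrary sensor gains.

\begin{theorem}
\label{thm:lower}
Let $n_s\geq r\geq1$ and $T\geq1$ be integers, and let $m$ be sufficiently large. For every probability distribution of $\CS\in\mathbb{R}^{n_s\times m}$, there is a system that satisfies Assumption~\ref{as:stable}, and a benchmark $(r,D)$ with gain $\gamma\in[2^T,2^{T+1}]$, such that
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item for all sufficiently small $\sigma$, some $r$ sensors of unit norm have MSE at most $D$, and
\item for every $\sigma$, $\ \E[\tr\PS]\geq D\,\gamma^{r/(4n_s)}/300$.
\end{enumerate}
\end{theorem}

Suppose that $\sigma^2\leq D$ and $n_s\geq\max\{r,15\}$. Theorems~\ref{thm:ratio} and \ref{thm:lower} show that the worst-case loss of the best blind policy is $\gamma^{\Theta(r/n_s)}$, up to absolute constant factors. For large $\gamma$, a bounded loss thus requires, and is achieved by, order $r\log\gamma$ sensors.

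\subsection{Unstable Systems}
\label{sec:unstable}

We now drop Assumption~\ref{as:stable}. Let $A$ have $m_u$ eigenvalues outside $\mathbb{D}$, counted with multiplicity. Choose orthonormal coordinates $x=(x^u,x^s)$ in which their invariant subspace is $\{x^s=0\}$. Then $x^s$ is the state of an autonomous stable system, to which the preceding results apply.

\begin{corollary}
Let the selection be Gaussian with $n_s\geq m_u+2$. Let $J$ be the expected MSE of the system $x^s$ under $n_s-m_u$ Gaussian sensors. Then $(A,\CS)$ is detectable almost surely, and
\[
\E[\tr\PS]\leq J+\frac{m_u}{n_s-m_u-1}\,(J+\sigma^2).
\]
\end{corollary}

\begin{proof}
Write $\CS=[\,C_u\ \,C_s\,]$. Almost surely $C_u$ is injective, which gives detectability. Rotate the outputs by an orthogonal matrix that depends only on $C_u$, so that they become
\[
y_1=C_1x^u+B_1x^s+v_1,\qquad y_2=B_2x^s+v_2,
\]
with $C_1$ square and invertible. The matrices $B_1$ and $B_2$ are standard Gaussian and independent of each other and of $C_u$. Estimate $x^s$ by the Kalman filter of $y_2$, and put $\hat x^u:=C_1^{-1}(y_1-B_1\hat x^s)$. The error of $\hat x^s$ is independent of $(C_u,B_1,v_1)$. Hence the expected steady-state MSE of $\hat x^u$ is $(J+\sigma^2)\,\E[\tr(C_u^TC_u)^{-1}]$. The last expectation equals $m_u/(n_s-m_u-1)$ \cite[Prop.~10.2]{hmt}. The Kalman filter does at least as well as this estimator.
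\end{proof}

\section{Example}
\label{sec:example}

In place of simulations, we analyze one family of systems and use it to prove Theorem~\ref{thm:lower}. A small disturbance is amplified as it travels along a delay line. A designed sensor reads it precisely at the entrance. A blind sensor also picks up a diffuse background, which limits the information that it delivers at each step. The count below is of the kind used in data-rate theorems \cite{nair}.

\subsection{The System}

The state consists of a signal $\xi=(\xi_0,\ldots,\xi_T)$, with $\xi_j\in\mathbb{R}^r$, and a background in $\mathbb{R}^{m_b}$, where $m_b:=m-r(T+1)$. The background is white with covariance $I/m_b$, and $\xi_0$ is white with covariance $I/r$. For $j\geq1$, $\xi_{j,(t+1)}$ equals $\sqrt2\,\xi_{j-1,(t)}$ plus white noise with covariance $\eta I$. All of these noises are independent.

As $\eta\to0$, the open-loop MSE $\tau_0$ decreases to $2^{T+1}$. Suppose that $r$ sensors read $\xi_0$ and their readings are propagated along the line. As $\eta,\sigma\to0$, the MSE of this estimate tends to $1$. Fix a small $\eta\leq1/(rT)$ and put $D:=2$. Then $\gamma\in[2^T,2^{T+1}]$ and claim (i) holds. Both facts survive any rotation of the state space.

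\subsection{Proof of Theorem~\ref{thm:lower}}

Rotate the system by a uniformly random orthogonal matrix. It suffices to prove (ii) on average over the rotation. The error can only decrease if we remove the measurement noise and enlarge the row space of $\CS$ to dimension $n_s$. It then depends only on that row space, which is uniformly distributed in the coordinates of the system. We may thus assume that $\sigma=0$ and that $\CS=[\,G\ \,G_b\,]$ is standard Gaussian.

Put $p:=\tr\PS$ and $X:=rT/n_s$. The current background is independent of the signal and of the past, and it is seen through $n_s$ linear functionals. So $p\geq1-n_s/m_b\geq1/2$ for large $m$.

For the signal, the background is white measurement noise with covariance $R:=G_bG_b^T/m_b$. For large $m$, $R\succeq I/2$ with probability at least $3/4$. Also $\E\|G\|\leq\sqrt{n_s}+\sqrt{r(T+1)}$ \cite[Prop.~10.1]{hmt}. By Markov's inequality, $\|G\|^2\leq64n_s(1+X)$ with probability at least $3/4$. Assume that both events occur.

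Let $P$ and $\Sigma$ be the filtered and predicted error covariances of $\xi$. Let $P'$ and $P''$ be the diagonal blocks of $P$ that belong to $(\xi_0,\ldots,\xi_{T-1})$ and to $\xi_T$. The prediction step gives
\[
\Sigma\succeq\mathrm{diag}(I/r,\,2P'),\qquad\tr\Sigma\leq2p+2\leq6p .
\]
Fischer's inequality gives $\det P\leq\det P'\det P''$, and the arithmetic--geometric mean inequality gives $\det P''\leq(p/r)^r$. Together with the update step, these yield
\begin{align*}
(2^T/p)^r&\leq\det\Sigma/\det P=\det(I+R^{-1}G\Sigma G^T)\\
&\leq\big(1+2\|G\|^2\tr\Sigma/n_s\big)^{n_s}\leq\big(770(1+X)p\big)^{n_s}.
\end{align*}
Since $p^{r/n_s}\leq2p$ and $1+X\leq2\cdot2^{X/2}$, we get $p^2\geq2^{X/2}/3080$. Finally, $\gamma^{r/n_s}\leq2^{X+1}$, so $p\geq\gamma^{r/(4n_s)}/67$ with probability at least $1/2$. As $D=2$, claim (ii) follows. \qed

\section{Conclusion}
\label{sec:conclusion}

For stable systems, and up to a measurement-noise term, order $r\log(e\gamma)$ Gaussian sensors match the best $r$ designed sensors in any state dimension. No blind policy needs fewer in the worst case, up to a constant factor. The same method bounds the error covariance in the semi-definite sense with fewer sensors than states.

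Two gaps remain. For non-Gaussian sensors of bounded kurtosis, the upper and lower bounds on the sample size differ by a factor $\log\gamma$. For Gaussian sensors, the constant in the exponent of $\gamma^{r/n_s}$ is located only between $1/4$ and $4$. Our other constants are too large to serve as design rules, and reducing them would be useful.

\appendix

\subsection{Preliminaries}

We use three classical facts \cite{wm,nikolski}.
\begin{enumerate}[label=(F\arabic*),leftmargin=9mm]
\item If $W$ is continuous and positive definite on $\mathbb{T}$, there is a $V$ with $V,V^{-1}\in H^\infty$ and $V^*V=W^{-1}$ a.e.\ on $\mathbb{T}$. Then $-\log|\det V|^2$ is the Poisson integral of $\log\det W$. If $W\succeq I$, then $\|V\|\leq1$ on $\mathbb{D}$.
\item A nonzero row $K\in H^2$ factors as $K=fK_0$, where $f\in H^2$ is scalar, $K_0\in H^\infty$, and $|K_0|=1$ a.e.\ on $\mathbb{T}$.
\item Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives, let $\Delta:=\partial\bar\partial$, and let $\mu$ be the measure on $\mathbb{D}$ with density $(2/\pi)\log(1/|z|)$ with respect to area. If $\chi$ is smooth on the closed disc, then
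\[
\textstyle\int\chi-\chi(0)=\int_{\mathbb{D}}\Delta\chi\,d\mu .
\]
\end{enumerate}
Whenever we use (F3), we first replace each function $f(z)$ by $f(\varrho z)$ and then let $\varrho\uparrow1$. The boundary integrals converge because the factors from $H^2$ converge in $L^2$ and the others converge boundedly a.e. The nonnegative area integrals converge monotonically. In particular, $\int_{\mathbb{D}}|f'|^2d\mu\leq\|f\|_2^2$ for $f\in H^2$.

The next lemma is due to Uchiyama; see \cite{nikolski}.

\begin{lemma}
\label{lem:uch}
Let $\chi$ be smooth and subharmonic on $\mathbb{D}$, with values in an interval of length $L$. For every scalar or matrix $f\in H^2$, $\int_{\mathbb{D}}|f|^2\Delta\chi\,d\mu\leq eL\|f\|_2^2$.
\end{lemma}

\begin{proof}
We may assume that $f$ is scalar and $0\leq\chi\leq1$. Then
\[
\Delta(e^\chi|f|^2)=e^\chi\big(|f'+f\partial\chi|^2+|f|^2\Delta\chi\big)\geq|f|^2\Delta\chi .
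\]
Apply (F3), and use $e^\chi\leq e$ on the boundary.
\end{proof}

We track the error of a selection frequency by frequency, in the following sense.

\begin{definition}
A continuous function $N\geq0$ on $\mathbb{T}$ is a \emph{residual spectrum} for $n$ sensors if the $n\times m$ matrix $C$ drawn by the sampling policy satisfies $\E[\Err_C(fI)]\leq\int|f|^2N$ for every scalar $f\in H^2$.
\end{definition}

Taking $f=1$ bounds the expected MSE by $\int N$. The function $t_0$ is a residual spectrum for zero sensors.

\subsection{Two Lemmas for Gaussian Sensors}

The first lemma is a weighted division estimate of Skoda type \cite{skoda}, proved by the method of \cite{treilwick}. Its bound is an integral of local quantities, rather than a function of $\inf_{\mathbb{D}}|\psi|$. We can therefore average it over the sensors without a union bound.

\begin{lemma}
\label{lem:corona}
Let $\psi\in H^\infty$ be a column with $|\psi|\leq1$ that has a left inverse in $H^\infty$. For every scalar $f\in H^2$, there is a row $g\in H^2$ with $g\psi=f$ and
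\[
\|g\|_2^2\leq2\int\frac{|f|^2}{|\psi|^6}+4\int_{\mathbb{D}}\frac{|f|^2|\psi'|^2}{|\psi|^8}\,d\mu .
\]
\end{lemma}

\begin{proof}
The left inverse makes $q:=|\psi|^2$ bounded away from zero and makes the map $g\mapsto g\psi$ onto $H^2$. The solution of least norm thus lies in the range of the adjoint map. That is, on $\mathbb{T}$ we have $g=p\psi^*-h^*$, where $p\in H^2$ is scalar and $h\in H^2$ is a column with $h(0)=0$. Moreover, $\|g\|_2^2=\int f\bar p$.

On $\mathbb{D}$ and a.e.\ on $\mathbb{T}$, write $h=\alpha\psi+\xi$ with $\alpha:=\psi^*h/q$, so that $\psi^*\xi=0$. Since $|g|^2=q|\bar p-\alpha|^2+|\xi|^2$ on $\mathbb{T}$,
\begin{equation}
\label{eq:dual}
\begin{aligned}
\|g\|_2^2&=\int2\re(f\bar p)-|g|^2\\
&\leq\int|f|^2/q+2\re(f\alpha)-|\xi|^2 .
\end{aligned}
\end{equation}

Next, we compute derivatives in $\mathbb{D}$. Define
\[
a:=\partial\log q=\psi^*\psi'/q,\quad b:=(\psi'-a\psi)/q,\quad\eta:=\partial\xi,
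\]
and $\kappa:=\Delta\log q=q|b|^2\leq|\psi'|^2/q$. Differentiating $\psi^*\xi=0$ gives $\psi^*\eta=0$. Therefore
\begin{gather*}
\bar\partial\alpha=\psi'^*\xi/q=b^*\xi,\qquad\Delta\alpha=b^*(\eta-a\xi),\\
\bar\partial\xi=-(b^*\xi)\psi,\qquad\partial|\xi|^2=\xi^*\eta,\\
\Delta|\xi|^2=|\eta|^2-q|b^*\xi|^2\geq|\eta|^2-\kappa|\xi|^2 .
\end{gather*}
With $\zeta:=\eta+2a\xi$ and $f_1:=f'-3af$, the product rule gives
\begin{align*}
\Delta(f\alpha)&=b^*(f\zeta+f_1\xi),\\
\Delta(q^2|\xi|^2)&\geq q^2\big(|\zeta|^2+\kappa|\xi|^2\big),\\
\Delta(q^{-3}|f|^2)&=q^{-3}\big(|f_1|^2-3\kappa|f|^2\big).
\end{align*}
Since $|b|^2=\kappa/q$, Young's inequality gives
\[
2|\Delta(f\alpha)|\leq q^2|\zeta|^2+q^{-3}\kappa|f|^2+q^2\kappa|\xi|^2+q^{-3}|f_1|^2 .
\]
Hence $\chi:=2\re(f\alpha)-q^2|\xi|^2-q^{-3}|f|^2$ satisfies $\Delta\chi\leq4q^{-3}\kappa|f|^2$. Also $\chi(0)\leq0$, since $h(0)=0$. By (F3),
\[
\int\chi\leq4\int_{\mathbb{D}}q^{-4}|f|^2|\psi'|^2\,d\mu .
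\]
As $q\leq1$, the last integrand in \eqref{eq:dual} is at most $\chi+2q^{-3}|f|^2$.
\end{proof}

The second lemma is the core of the paper.

\begin{lemma}
\label{lem:gauss}
Suppose that a noise spectrum $\nu$ and a number $\ell$ satisfy \eqref{eq:ell}. For every integer $k\geq16$, the function $25\,e^{4\ell/k}(\sigma^2+2k\nu)$ is a residual spectrum for $k-1$ Gaussian sensors.
\end{lemma}

\begin{proof}
Let $B\in\mathbb{R}^{k\times m}$ be standard Gaussian, and let $O$ be an independent, uniformly random $k\times k$ orthogonal matrix with last column $u$. Then $O^TB$ is standard Gaussian. Call its first $k-1$ rows $C$ and its last row $c^T$. Fix a scalar $f\in H^2$. Since $\Err_C$ is a quadratic form and $c$ is isotropic and independent of $C$,
\begin{equation}
\label{eq:loo}
\E[\Err_C(fI)]=\E[\Err_C(fc^T)].
\end{equation}

First, we add artificial noise that depends on $B$ but not on $O$. On $\mathbb{T}$, define
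\begin{gather*}
X:=B\Phi B^T/(k\nu),\qquad s:=1+e^{-\ell}\det(I+X),\\
N:=\sigma^2+k\nu s,\qquad W:=I+B\Phi B^T/N .
\end{gather*}
Let $\mathsf{e}_j$ denote the sum of the principal minors of order $j$. Since $s\geq1$, expansion in these sums gives
\begin{equation}
\label{eq:detW}
\det W\leq\det(I+X/s)\leq1+\frac{\det(I+X)}{s}\leq2e^\ell .
\end{equation}
By the Cauchy--Binet formula, $\E[\mathsf{e}_j(B\Phi B^T)]=\binom kj j!\,\mathsf{e}_j(\Phi)$, which is at most $k^j\mathsf{e}_j(\Phi)$. So $\E[\det(I+X)]\leq\det(I+\Phi/\nu)\leq e^\ell$, and
\begin{equation}
\label{eq:EN}
\E[N]\leq\sigma^2+2k\nu\quad\text{on }\mathbb{T}.
\end{equation}

Second, we build a causal estimate of the last sensor from the others. Condition on $B$. Let $V$ be the factor of $W$ given by (F1). Also by (F1), choose a scalar $\theta$ with $\theta^{\pm1}\in H^\infty$ and $|\theta|^2=N$ on $\mathbb{T}$. The column $\psi:=Vu$ satisfies $|\psi|\leq1$ and has the left inverse $u^TV^{-1}$. Lemma~\ref{lem:corona} gives a row $g$ with $g\psi=F:=f\theta$.

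The row $gVO/\theta\in H^2$ has last entry $f$, so we may write it as $(-K,\,f)$. Then $fc^T-KC=gVB/\theta$. On $\mathbb{T}$ we also have $\sigma^2|K|^2\leq|gV|^2$, because $N\geq\sigma^2$. Inserting $K$ in \eqref{eq:errC} gives
\begin{equation}
\label{eq:toG}
\Err_C(fc^T)\leq\int gVWV^*g^*=\|g\|_2^2 .
\end{equation}

Third, we average over $u$, which is uniform on the unit sphere and independent of $V$ and $F$. Fix $z\in\mathbb{D}$, or a.e.\ $z\in\mathbb{T}$. Then $|\psi|^2=u^TMu$, where $M$ is the entrywise real part of $V^*V$. This matrix is the mean of $V^*V$ and its complex conjugate, so concavity of $\log\det$ gives $\det M\geq|\det V|^2$. By (F1) and \eqref{eq:detW}, $|\det V|^{-2}\leq2e^\ell$. Computing the volume of the ellipsoid of $M$ in polar coordinates gives
\[
\E_u[|\psi|^{-k}]=(\det M)^{-1/2}\leq(2e^\ell)^{1/2}.
\]
Put $\Lambda:=(2e^\ell)^{1/k}\geq1$. Since $k\geq16$, Jensen's inequality gives $\E_u[|\psi|^{-6}]\leq\Lambda^3$ and $\E_u[|\psi|^{-16}]\leq\Lambda^8$.

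Every real $M'\succeq0$ satisfies
\[
\E_u[(u^TM'u)^2]=\frac{(\tr M')^2+2\tr M'^2}{k(k+2)}\leq3\Big(\frac{\tr M'}{k}\Big)^2 .
\]
Take $M'$ to be the real part of $V'^*V'$. By the Cauchy--Schwarz inequality, on $\mathbb{D}$,
\[
\E_u[|\psi'|^2|\psi|^{-8}]\leq\sqrt3\,\Lambda^4|V'|^2/k=\sqrt3\,\Lambda^4\Delta\chi,
\]
where $\chi:=|V|^2/k\in[0,1]$. Now \eqref{eq:toG} and Lemmas~\ref{lem:uch} and \ref{lem:corona} give
\begin{align*}
\E[\Err_C(fc^T)\mid B]&\leq\big(2\Lambda^3+4\sqrt3\,e\,\Lambda^4\big)\|F\|_2^2\\
&\leq25\,e^{4\ell/k}\int|f|^2N,
\end{align*}
since $2+4\sqrt3\,e<21$ and $21\cdot2^{1/4}<25$. Average over $B$ and use \eqref{eq:loo} and \eqref{eq:EN}.
\end{proof}

\subsection{Two Lemmas for General Sensors}

The first lemma corrects an estimate with an independent batch of sensors. Using fresh batches in this way is the idea of the golfing scheme \cite{gross}.

\begin{lemma}
\label{lem:batch}
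Let $N$ be a residual spectrum for $n$ sensors. Let $k\geq1$ be an integer and $\nu$ a noise spectrum with $k\nu\geq\beta N+\sigma^2$. Then a selection $\mathcal{S}$ of $n+k$ sensors satisfies $\E[\Err_{\CS}(a)]\leq\Err_\nu(a)$ for every row $a\in H^2$.
\end{lemma}

\begin{proof}
Let $C$ be the first $n$ rows of $\CS$ and $B$ the last $k$. It suffices to bound $\E[\Err_{\CS}(a)]$ by the integral in \eqref{eq:errnu} for each fixed nonzero $K\in H^2$. Factor $K=fK_0$ as in (F2), and condition on $C$. Since $\sigma>0$, some $G\in H^2$ attains $\Err_C(fI)$. Thus $\Err_C(fI)=\int\tr\Theta$, where
\[
\Theta:=R\Phi R^*+\sigma^2GG^*,\qquad R:=fI-GC .
\]

Put $\Xi:=B^TB/k-I$. Apply the causal filter $-K_0\Xi G$ to the first batch and $KB^T/k$ to the second. The resulting transfer function from the state is
\[
-K_0\Xi GC+KB^TB/k=K+K_0\Xi R .
\]
Since $\E[\Xi]=0$, the cost \eqref{eq:errC} of this filter, averaged over $B$, is
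\[
\int(a-K)\Phi(a-K)^*+\E_B[K_0\Xi\Theta\Xi K_0^*]+\sigma^2|K|^2/k .
\]
The matrix $\Xi$ is an average of $k$ independent copies of $cc^T-I$. Hence the middle term is at most $k^{-1}\E[|K_0c|^2\,c^T\Theta c]$.

For Hermitian $M_1,M_2\succeq0$, we have
\[
\E[(c^TM_1c)(c^TM_2c)]\leq\beta\tr M_1\tr M_2 .
\]
Indeed, one may replace each matrix by its real part, diagonalize it, and apply the Cauchy--Schwarz inequality. The middle term is therefore at most $\beta\tr\Theta/k$. Averaging over $C$, and using $|f|=|K|$ on $\mathbb{T}$, we obtain
\[
\E[\Err_{\CS}(a)]\leq\int(a-K)\Phi(a-K)^*+\frac{\beta N+\sigma^2}{k}|K|^2 .
\]
The assumption on $\nu$ completes the proof.
\end{proof}

The second lemma bounds the cost of causality when the whole state is observed. Let $\lambda_i$ be the eigenvalues of $\Phi$, put $y_i:=\lambda_i/(\lambda_i+\nu)$, and define on $\mathbb{T}$
\begin{equation}
\label{eq:ds}
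d_\nu:=\sum\nolimits_iy_i,\qquad s_\nu:=\sum\nolimits_i\big(-\log(1-y_i)-y_i\big).
\end{equation}
Both are positive, and $d_\nu+s_\nu=\log\det(I+\Phi/\nu)$. The last step of the proof below follows Treil's proof \cite{treil} of Bonsall's theorem on Hankel operators.

\begin{lemma}
\label{lem:full}
If $s_\nu\leq L$ on $\mathbb{T}$, then for every scalar $f\in H^2$,
\[
\Err_\nu(fI)\leq\int|f|^2\,\nu\,(d_\nu+11L).
\]
\end{lemma}

\begin{proof}
Let $V$ be the factor of $I+\Phi/\nu$ given by (F1). Choose a scalar $\theta$ with $\theta^{\pm1}\in H^\infty$ and $|\theta|^2=\nu$, and put $F:=f\theta$. As the $m\times m$ filter $K$ ranges over $H^2$, so does $Y:=\theta(fI-K)V^{-1}$. After completing the square, the cost in \eqref{eq:errnu}, summed over the rows, is
\[
\|Y-FV^*\|_2^2+\int|F|^2(m-|V|^2).
\]
On $\mathbb{T}$ we have $m-|V|^2=d_\nu$. The minimum of the first term is $\|h\|_2^2$, where $h^*$ is the component of $FV^*$ orthogonal to $H^2$. Thus $h\in H^2$ and $h(0)=0$. It remains to show that $\|h\|_2^2\leq11L\|F\|_2^2$.

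Let $\chi$ be $|V|^2$ minus the Poisson integral of its boundary values. Then $\Delta\chi=|V'|^2$ and $\chi\leq0$. On $\mathbb{D}$ we have $|V|^2\geq m+\log|\det V|^2$. By (F1), $\chi$ is therefore at least the Poisson integral of $-s_\nu$, so $\chi\geq-L$. By (F3), the Cauchy--Schwarz inequality, and Lemma~\ref{lem:uch},
\begin{align*}
\|h\|_2^2&=\int\tr(V^*Fh)\leq\int_{\mathbb{D}}|V'|\big(|F'||h|+|F||h'|\big)d\mu\\
&\leq2\sqrt{eL}\,\|F\|_2\|h\|_2 .
\end{align*}
The claim follows because $4e<11$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loewner}}

Put $\varsigma:=\sigma^2/\nu_{\min}$. In each case, we find a sample size at most $n_s$ for which $\E[\Err_{\CS}(a)]\leq\Err_\nu(a)$ for every row $a$. Taking $a$ constant and real then gives the theorem.

For (i), apply Lemma~\ref{lem:gauss} with $k=\lceil16\ell\rceil\leq17\ell$. It gives the residual spectrum $33(\sigma^2+34\ell\nu)$. Then apply Lemma~\ref{lem:batch}, with $\beta=3$, to a batch of $\lceil3366\ell+100\varsigma\rceil$ further sensors. The total is at most $c_0(\ell+\varsigma)$.

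For (ii), let $J\geq0$ be the least integer with $2^J\geq\Gamma$, and put $\nu_j:=2^j\nu$. Every $\nu_j$ with $j\geq0$ satisfies \eqref{eq:ell}. Since $t_0\leq\ell\nu_J$, the function $24\ell\nu_J$ is a residual spectrum for zero sensors.

Suppose that $24\ell\nu_j$ is a residual spectrum for the sensors drawn so far, and add $\lceil24\beta\ell+2^{-j}\varsigma\rceil$ more. By Lemma~\ref{lem:batch}, the expected error for each row $a$ is then at most $\Err_{\nu_j}(a)$. By Lemma~\ref{lem:full} with $L=\ell$, the function $12\ell\nu_j=24\ell\nu_{j-1}$ is now a residual spectrum. Perform this step for $j=J,\ldots,0$. The last step gives the required inequality. Since $\beta\geq1$, the number of sensors is at most
\[
25\beta\ell(J+1)+2\varsigma\leq110\,\beta\ell\log(2+\Gamma)+2\varsigma\leq n_s .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

Let $g\geq1$. For the $r$ largest eigenvalues of $\Phi$, use $\log(1+\lambda/\nu)\leq\log g+\lambda/(g\nu)$. For the others, use $\log(1+\lambda/\nu)\leq\lambda/\nu$. This gives, for every $\nu>0$,
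\begin{equation}
\label{eq:split}
\log\det(I+\Phi/\nu)\leq r\log g+(t_r+t_0/g)/\nu .
\end{equation}
Put $k:=n_s+1$ and $\nu:=4(t_r+t_0/\gamma)/k$. By \eqref{eq:split} with $g=\gamma$, condition \eqref{eq:ell} holds with $\ell=r\log\gamma+k/4$. Also $k\int\nu\leq8D$. Lemma~\ref{lem:gauss} with $f=1$ gives
\[
\E[\tr\PS]\leq25\,e\,\gamma^{4r/k}(\sigma^2+16D),
\]
and $400e<1100$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We prove \eqref{eq:oracle} with $1+28\epsilon$ in place of $1+\epsilon$; the theorem follows by rescaling $\epsilon$. The plan is to find a noise level at which the last term in Lemma~\ref{lem:full} is offset by a decrease in the first.

First, fix $z$ and regard \eqref{eq:ds} as functions of the number $\nu$. Differentiation, and the inequality $-\log(1-y)-y\geq y^2/2$, give
\begin{equation}
\label{eq:deriv}
\frac{\partial(\nu d_\nu)}{\partial\nu}=-\nu\,\frac{\partial s_\nu}{\partial\nu}=\sum\nolimits_iy_i^2\leq2s_\nu .
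\end{equation}
Thus $s_\nu$ decreases strictly from $\infty$ to $0$. For $L>0$, let $\nu_L(z)$ be the solution of $s_\nu=L$. By the implicit function theorem, $\nu_L$ is a noise spectrum that depends smoothly on $L$. Define
\[
\Psi(L):=\int\nu_L\,d_{\nu_L}>0 .
\]
By \eqref{eq:deriv}, $\Psi'(L)=-\int\nu_L$. Put $L_0:=r\log(e\gamma/\epsilon)$ and $L_1:=(3/\epsilon)^{11}L_0$. Since $d_{\nu_L}=\log\det(I+\Phi/\nu_L)-L$, inequality \eqref{eq:split} with $g=e\gamma/\epsilon$ gives $\Psi(L_0)\leq(1+\epsilon)D$.

Second, we claim that some $L\in[L_0,L_1]$ satisfies
\begin{equation}
\label{eq:goodL}
\Psi(L)+11L\int\nu_L\leq(1+2\epsilon)D .
\end{equation}
Otherwise $\Omega:=(1+2\epsilon)D-\Psi$ satisfies $11L\,\Omega'>\Omega$ on that interval, so $L^{-1/11}\Omega$ is increasing. Since $\Omega(L_0)\geq\epsilon D$, it follows that $\Omega(L_1)>3D$. This contradicts $\Psi>0$.

Third, fix such an $L$, put $j:=L_1/\epsilon$, and define
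\[
\nu_*:=(t_r+t_0/\gamma)/j+2c_0\sigma^2/n_s,\qquad\nu:=\nu_L+\nu_* .
\]
Then $s_\nu\leq L$, and \eqref{eq:deriv} gives $\nu d_\nu\leq\nu_Ld_{\nu_L}+2L\nu_*$. By Lemma~\ref{lem:full} with $f=1$ and by \eqref{eq:goodL},
\begin{equation}
\label{eq:trU}
\begin{aligned}
\tr U_\nu&\leq(1+2\epsilon)D+13L\int\nu_*\\
&\leq(1+28\epsilon)D+26\,c_0L_1\sigma^2/n_s .
\end{aligned}
\end{equation}

Finally, we verify the conditions of Theorem~\ref{thm:loewner}. Since $\nu\geq\nu_*$ and $r\log\gamma\leq j$, inequality \eqref{eq:split} with $g=\gamma$ gives \eqref{eq:ell} with $\ell=2j$. Moreover, $\Gamma\leq\gamma$ and $c_0\sigma^2/\nu_{\min}\leq n_s/2$. Hence $\E[\PS]\preceq U_\nu$ if the selection is Gaussian and $n_s\geq4c_0j$, or if $n_s\geq8c_0\beta j\log(e\gamma)$. Since
\[
L_1\leq j\leq3^{11}\epsilon^{-13}\,r\log(e\gamma),
\]
the result follows from \eqref{eq:trU}. \qed

\end{document}
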